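\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\pp}{\bm{p}}
\newcommand{\qq}{\bm{q}}
\newcommand{\zz}{\bm{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ZA}{\mathcal{Z}_A}
\newcommand{\proof}{\noindent\emph{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal resolution of similarity measures for frequency distributions with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Jensen-Shannon divergences $D_\alpha$ are widely used to compare sequences whose symbol frequencies follow Zipf's law with exponent $\gamma>1$. Their known finite-size scalings concern the plug-in estimator. Here we determine, up to constant factors, the smallest difference in $D_\alpha$ that \emph{any} method can resolve from two samples of size $N$. We do so for every $\alpha>1/\gamma$ and for every level of the divergence between zero and a fixed constant. A divergence of order one can be measured to within $(N\log N)^{-\alpha+1/\gamma}+N^{-1/2}$. The smallest detectable divergence is $N^{-(\alpha-1/\gamma)(4\gamma-1)/(4\gamma-2)}+N^{-1}$, so that the $1/N$ decay sets in at a new critical order $\alpha^\dagger=1+1/\gamma-1/(4\gamma-1)$. One explicit estimator, with an error bar computed from the data, attains these rates and the whole crossover between them. The limits imposed by the tail persist when both distributions are known to be permutations of the same, exactly known, Zipf law.
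\end{abstract}

\maketitle

\section{Introduction}

Two symbolic sequences are often compared through the frequencies of their symbols, using the Jensen-Shannon divergence (JSD)~\cite{lin} or its generalization $D_\alpha$ of order $\alpha$~\cite{burbea}. For the words of a text, and for many other kinds of data, the frequency at rank $r$ is well described by
\begin{equation}\label{eq.zipf}
p(r)\propto r^{-\gamma},\qquad \gamma>1 .
\end{equation}
Most symbols are then absent from any sample, and part of the divergence comes from symbols that were never seen. What is the smallest divergence that two samples of size $N$ can reveal? How accurately can a given divergence be measured? Does it help to know the law~(\ref{eq.zipf}) exactly?

Gerlach, Font-Clos, and Altmann~\cite{gfa} studied the plug-in estimator by a second-order expansion (see also Ref.~\cite{shade}). They found a bias of order $N^{-\alpha+1/\gamma}$ for $1/\gamma<\alpha<\alpha^*=1+1/\gamma$, a bias of order $1/N$ for larger $\alpha$, and different laws for the fluctuations according to whether the two sources are equal. In their simulations, refined estimators mostly showed the same slow decay. For the Shannon entropy of a single source, there are rigorous rates for the plug-in estimator~\cite{antos}, the exact asymptotics of its bias~\cite{hashino}, and optimal rates for sufficiently light tails~\cite{mesner}. On finite alphabets, optimal estimators of entropies and divergences are known to gain a factor $\log N$ in effective sample size~\cite{vv,jiao,wu,han}. Testing two sources for equality has been studied in total variation distance, in the worst case~\cite{chan} and, up to logarithms, for a given shape of the distribution~\cite{lamweil}. The crossover between testing and estimation is known as tolerant testing~\cite{kania}. Canonne \emph{et al.}~\cite{canonne} solved it up to a logarithm for total variation on finite alphabets, and proposed other distances as a direction for future work.

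These results do not give the optimal error for $D_\alpha$ under Eq.~(\ref{eq.zipf}). Nor does the difficulty reduce to that of estimating the entropies of the sources. If both follow the same known Zipf law, their entropies are known, and only the matching of their ranks is uncertain. (A permutation promise of this kind was studied in Ref.~\cite{wimmer}, for total variation and a known reference distribution.)

In this paper we compute the resolution that the best possible method achieves, as a function of $N$, $\alpha$, $\gamma$, and the size of the divergence itself. We first explain the scalings with a toy model. We then state the result, construct an estimator that attains it, and discuss the consequences for the comparison of texts. Complete proofs are in the appendices.

\section{Definition}

Let $\pp$ and $\qq$ be distributions on a countably infinite alphabet, and let $H_\alpha(\pp)=(\sum_ip_i^\alpha-1)/(1-\alpha)$, with $H_1$ the Shannon entropy. The divergence of order $\alpha>0$ is
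\begin{equation}
D_\alpha(\pp,\qq)=H_\alpha\Big(\frac{\pp+\qq}{2}\Big)-\frac{H_\alpha(\pp)+H_\alpha(\qq)}{2}=\sum_i d_\alpha(p_i,q_i),
\end{equation}
where $d_\alpha$ is symmetric and, for $x\le y$,
\begin{equation}\label{eq.d}
d_\alpha(x,y)=\frac{\alpha}{2}\int_x^y\min(u-x,y-u)\,u^{\alpha-2}\,du .
\end{equation}
The normalized divergence of Ref.~\cite{gfa} is $\tilde D_\alpha=D_\alpha/D_\alpha^{\max}$, with $D^{\max}_\alpha=\sum_i[d_\alpha(p_i,0)+d_\alpha(0,q_i)]$. Below, $D$ stands for either $D_\alpha$ or $\tilde D_\alpha$.

We write $\beta=1/\gamma$ and $z_r=r^{-\gamma}/\zeta(\gamma)$. For $A\ge1$, let $\ZA$ be the set of distributions whose $r$-th largest probability lies in $[z_r/A,\,Az_r]$ for every $r$. The assignment of ranks to symbols is arbitrary, and it may differ between $\pp$ and $\qq$. Thus $A=1$ means that both follow Zipf's law exactly.

We observe $N$ independent tokens from each of $\pp,\qq\in\ZA$. The \emph{resolution at level} $\delta\ge0$, denoted $\varepsilon_N(\delta)$, is the infimum of the $\varepsilon>0$ for which some test, possibly randomized, decides between
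\begin{equation}
D(\pp,\qq)\le\delta\qquad\text{and}\qquad D(\pp,\qq)\ge\delta+\varepsilon
\end{equation}
with error probability at most $1/4$ for every such pair. In particular, $\varepsilon_N(0)$ is the smallest detectable divergence.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\alpha$, $\gamma$, $A$, and the confidence level. Throughout, $N$ exceeds a constant of the same kind.

\section{Interpretation}

The following toy model is heuristic and is not used in the proofs. Let $\alpha<2$, and obtain $\qq$ from $\pp=\zz$ by shuffling the symbols whose frequency is of order $x\ll1/N$. There are about $x^{-\beta}$ of them, so $D_\alpha\approx x^{\alpha-\beta}$.

The shuffle is visible mainly through symbols that occur twice. It shifts the number of those that occur once in each sample by about $N^2x^{2-\beta}$. This number fluctuates by $N^{\beta/2}$, because of the $N^\beta$ symbols with frequency near $1/N$. The same masking effect is familiar from testing in total variation~\cite{chan,lamweil}. If a divergence $\delta$ is allowed under the null hypothesis, it can be placed at frequency $1/N$, where it produces a shift $N^\alpha\delta$ of its own. The shuffle is therefore hidden as long as
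\begin{equation}
N^2x^{2-\beta}\lesssim N^{\beta/2}+N^\alpha\delta .
\end{equation}
Solving for $x^{\alpha-\beta}$ gives the powers of $N$ and $\delta$ in the main term below. Symbols that occur more often help to tell the two explanations apart, and we will see that they gain exactly a logarithm of the signal-to-noise ratio.

\section{Finite-size estimation}

\subsection{Analytical results}

Let $\alpha>\beta$, and define
\begin{equation}
\delta_N=N^{\beta/2-\alpha},\qquad \ell_\delta=2+\log(1+\delta/\delta_N),\qquad \omega=\frac{\alpha-\beta}{2-\beta}.
\end{equation}
The contribution of the tail is
\begin{equation}\label{eq.tau}
\tau(\delta)=\min\Big\{(N\log N)^{\beta-\alpha},\ \big[(\delta+\delta_N)(N\ell_\delta)^{\alpha-2}\big]^{\omega}\Big\}
\end{equation}
for $\alpha<2$, and $\tau=0$ for $\alpha\ge2$. The full rate is
\begin{equation}\label{eq.rho}
\rho(\delta)=\tau(\delta)+\sqrt{\frac{v(\delta)}{N}}+\frac1N,\qquad
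v(\delta)=\begin{cases}\delta,&\alpha\ge1,\\ \delta^{(2\alpha-1-\beta)/(\alpha-\beta)},&(1+\beta)/2<\alpha<1,\\ 0,&\alpha\le(1+\beta)/2.\end{cases}
\end{equation}

\begin{theorem}\label{thm}
Let $\gamma>1$, $\alpha>1/\gamma$, $A\ge1$, and $D=D_\alpha$ or $\tilde D_\alpha$. There is a constant $\delta_0>0$ such that the following holds for all large $N$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there are an estimator $\hat D$ and an error bar $\hat e$, both computed from the samples, and a constant $C$ such that
\begin{equation}
\mathbb{P}\big[\,|\hat D-D|\le\hat e\le C\rho(D)\,\big]\ge1-\eta\qquad\text{for all }\pp,\qq\in\ZA .
\end{equation}
\item[(ii)] If $A>1$, then $\varepsilon_N(\delta)\asymp\rho(\delta)$ uniformly in $0\le\delta\le\delta_0$.
\item[(iii)] If $A=1$, then $\tau(\delta)\lesssim\varepsilon_N(\delta)\lesssim\rho(\delta)$ uniformly in $0\le\delta\le\delta_0$. If also $\alpha<\beta+1/2$, then $\varepsilon_N(\delta)\asymp\rho(\delta)$.
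\end{enumerate}
\end{theorem}

Part (i) is proved in Appendices~\ref{appB} and~\ref{appC}, the lower bounds in Appendix~\ref{appD}, and the extension from $D_\alpha$ to $\tilde D_\alpha$ in Appendix~\ref{appE}. The last statement of (iii) is checked in Appendix~\ref{appA}.

The upper bounds in (ii) and (iii) follow from (i) with $\eta=1/4$. Put $e_0=C\rho(\delta)$, and accept the hypothesis $D\le\delta$ when $\hat e\le e_0$ and $\hat D-\hat e\le\delta$. Since $\rho$ is nondecreasing, on the event in (i) we accept if $D\le\delta$, and we accept only if $D\le\delta+2e_0$. The same test shows that the lower bounds apply to error bars: no valid error bar can be of smaller order than $\varepsilon_N(\delta)$ for all pairs with $D\le\delta$. Likewise, no estimator has a worst-case error of smaller order than $\varepsilon_N(\delta_0)$.

\begin{table}[h]
\begin{tabular}{c|c|c|c}
Level & Range of $\alpha$ & Plug-in error~\cite{gfa} & Optimal resolution\\ \hline\hline
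$\delta=0$ & $\beta<\alpha<\alpha^\dagger$ & $N^{\beta-\alpha}$ & $N^{-(\alpha-\beta)(4-\beta)/(4-2\beta)}$\\
 & $\alpha^\dagger\le\alpha<\alpha^*$ & $N^{\beta-\alpha}$ & $N^{-1}$\\
 & $\alpha>\alpha^*$ & $N^{-1}$ & $N^{-1}$\\ \hline
$\delta>0$ fixed & $\beta<\alpha<\beta+1/2$ & $N^{\beta-\alpha}$ & $(N\log N)^{\beta-\alpha}$\\
 & $\alpha\ge\beta+1/2$ & $N^{-1/2}$ & $N^{-1/2}$\\ \hline
\end{tabular}
\caption{The two ends of Theorem~\ref{thm}(ii), compared with the bias plus standard deviation of the plug-in estimator. Here $\beta=1/\gamma$, $\alpha^\dagger=1+1/\gamma-1/(4\gamma-1)$, and $\alpha^*=1+1/\gamma$.}
\label{tab.ends}
\end{table}

Table~\ref{tab.ends} compares the result with the plug-in estimator. At $\pp=\qq$ the gain is a power of $N$ for all $\beta<\alpha<\alpha^*$. Indeed, each of the $\asymp N^\beta$ symbols seen exactly once adds $d_\alpha(1/N,0)\asymp N^{-\alpha}$ to the plug-in value. For fixed $\delta>0$ the exponent found in Ref.~\cite{gfa} is optimal, and the possible gain is exactly the logarithmic factor shown.

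The condition $\alpha>\beta$ is necessary for $D_\alpha$. If $0<\alpha\le\beta$, start from $\pp=\zz$ and exchange ranks $r$ and $r+4^jR$ for all $4^jR<r\le2\cdot4^jR$ and all $j\ge0$. Then $D_\alpha=\infty$, while the law of the samples tends to that under $\pp=\qq$ as $R\to\infty$.

\subsection{An optimal estimator}\label{sec.est}

For $\alpha\ge2$ the plug-in estimator suffices. For an order $0<a<2$ we start from the representation
\begin{equation}\label{eq.laplace}
d_a(x,y)=c_a\int_0^\infty\big(e^{-tx}+e^{-ty}-2e^{-t(x+y)/2}\big)\frac{dt}{t^{1+a}},\qquad c_a=\frac{a}{2\Gamma(2-a)},
\end{equation}
of the type used to prove that $\sqrt{D_a}$ is a metric~\cite{briet}. We truncate the integral and estimate the exponentials by a variant of the smoothed Good-Toulmin estimator~\cite{good,osw}.

Let $M=N/2$, and keep an independent Poisson($M$) number of tokens from each sample. The probability of running out of tokens is exponentially small, and we absorb it in $\eta$. The counts $X_i$ and $Y_i$ of the symbols $i$ are then independent Poisson variables with means $\lambda_i=Mp_i$ and $\mu_i=Mq_i$.

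Fix a smooth even function $\phi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $Z$ be standard normal and $K\ge1$ a large constant. For an integer $\ell\ge1$ and $0<t\le\ell$, put
\begin{equation}
f_t(k)=(1-t)^k\times\begin{cases}1,&t\le1,\\ \E[\phi(Z/R)Z^{2k}]\,/\,\E[Z^{2k}],\quad R^2=K\ell/t,&t>1,\end{cases}
\end{equation}
and define
\begin{equation}\label{eq.estimator}
\psi_t(j,k)=f_t(j)+f_t(k)-2^{1-j-k}\sum_{i=0}^{j+k}\binom{j+k}{i}f_t(i),\qquad
\hat D_{a,\ell}=\frac{c_a}{M^{a}}\sum_i\int_0^\ell\psi_t(X_i,Y_i)\frac{dt}{t^{1+a}} .
\end{equation}
Unseen symbols contribute nothing, and $\E\hat D_{a,\ell}=0$ when $\pp=\qq$.

Increasing $\ell$ reduces the bias and increases the fluctuations. The key point is that the same statistic at the lower order $a=\beta/2$ controls the bias at order $\alpha$. With $n=M\ell$ and $K'=K+1$, let
\begin{equation}\label{eq.select}
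\hat W_\ell=n^{\beta/2-2}\big(|\hat D_{\beta/2,\ell}|+e^{K'\ell}\big),\qquad \hat r_\ell=\hat W_\ell^{\,\omega}+e^{K'\ell}\delta_N .
\end{equation}
Let $\hat\ell$ minimize $\hat r_\ell$, and let $\hat r$ be the minimum. Our estimator of $D_\alpha$ and its error bar are
\begin{equation}\label{eq.final}
\hat D=\max(\hat D_{\alpha,\hat\ell},0),\qquad \hat e=C'\big[\hat r+\sigma(\hat D)\big],\qquad\text{where}\quad \sigma(\delta)=\tau(0)+\sqrt{v(\delta)/N}+1/N
\end{equation}
and $C'$ is a large constant.

\section{Application to the Jensen-Shannon divergence}

Table~\ref{tab.jsd} gives the complete crossover for $\alpha=1$. We illustrate it with $\gamma=1.77$, the tail exponent of English~\cite{ga} used in Ref.~\cite{gfa}.

\begin{table}[h]
\begin{tabular}{c|c|c}
Level & Resolution & $\gamma=1.77$\\ \hline\hline
$0\le\delta\le N^{\beta/2-1}$ & $N^{-(1-\beta)(4-\beta)/(4-2\beta)}$ & $N^{-0.52}$\\
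$N^{\beta/2-1}\le\delta\le(N\log N)^{\beta-1}$ & $[\delta/(N\ell_\delta)]^{(1-\beta)/(2-\beta)}$ & $[\delta/(N\ell_\delta)]^{0.30}$\\
$(N\log N)^{\beta-1}\le\delta\le\delta_0$ & $(N\log N)^{\beta-1}+\sqrt{\delta/N}$ & $(N\log N)^{-0.44}$\\ \hline
\end{tabular}
\caption{Optimal resolution of the JSD, from Theorem~\ref{thm}(ii).}
\label{tab.jsd}
\end{table}

\paragraph{Testing for a common source.} For $\pp=\qq$, the plug-in JSD has bias $N^{-0.44}$ and standard deviation $N^{-0.72}$~\cite{gfa}. Neither is the detection threshold, which is $N^{-0.52}$. A divergence can thus be far larger than the null fluctuations and still be invisible to every test.

\paragraph{Knowing the rank-frequency law.} For $\gamma<2$ the JSD falls under the last statement of Theorem~\ref{thm}(iii). Exact knowledge of Zipf's law then improves the resolution by at most a constant factor, at every level $\delta\le\delta_0$.

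\paragraph{Choice of $\alpha$.} For this $\gamma$, divergences of order one are measured at the rate $N^{-1/2}$ from $\alpha\approx1.06$ on. Detection at the rate $1/N$ is possible from $\alpha^\dagger\approx1.40$ on, whereas the plug-in bias reaches that rate only at $\alpha^*\approx1.56$.

\section{Conclusions}

We have replaced the finite-size scalings of one estimator by matching upper and lower bounds over all methods. The cases $\pp=\qq$ and $\pp\ne\qq$ are the two ends of a single curve, Eq.~(\ref{eq.rho}), and the estimator~(\ref{eq.final}) follows this curve without prior knowledge of the divergence.

Several questions remain. Our constants are not optimized, and the procedure uses $\gamma$ and $A$. We have treated samples of equal size. Finally, for the exact law $A=1$ with $\alpha\ge\beta+1/2$ our bounds need not match, because the largest probabilities can then be identified exactly.

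\appendix

\section{Elementary bounds}\label{appA}

For a function $f$, let $\Delta f(x,y)=f(x)+f(y)-2f((x+y)/2)$. For $x\le y$ we have $\Delta f(x,y)=\int_x^y\min(u-x,y-u)f''(u)\,du$, which gives Eqs.~(\ref{eq.d}) and~(\ref{eq.laplace}). For fixed $a>0$ and all $h\ge0$,
\begin{equation}\label{eq.kernel}
\int_x^y\min(u-x,y-u)(u+h)^{a-2}du\asymp(y-x)^2(x+y+h)^{a-2}.
\end{equation}
To see this, translate and rescale to $h=0$, $y=1$. The ratio of the two sides then extends to a positive continuous function of $x\in[0,1]$. In particular, $d_a(x,y)\asymp(x-y)^2(x+y)^{a-2}$.

Let $s_i=p_i+q_i$. For $\pp,\qq\in\ZA$, the number of $s_i$ above $x$ is $O(x^{-\beta})$. Summing over dyadic ranges gives, for $0<x\le2$,
\begin{equation}\label{eq.sums}
\sum_{s_i\le x}s_i^b\lesssim x^{b-\beta}\ \ (b>\beta),\qquad
\sum_{s_i>x}s_i^b\lesssim x^{b-\beta}\ \ (b<\beta),\qquad
\sum_{s_i>x}s_i^\beta\lesssim\log(4/x).
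\end{equation}
Hence $D_\alpha\lesssim1$ and $D_\alpha^{\max}\asymp1$.

The function $\rho$ is nondecreasing, and $\rho(\delta)/\delta$ is nonincreasing. For $\tau$, this uses $\ell_\delta\ge2$ and $\omega<1$. For $\alpha<2$ and bounded $\delta$ we also have
\begin{equation}\label{eq.tau2}
\tau(\delta)\asymp(N\ell_\delta)^{\beta-\alpha}\min\big\{1,(\delta+\delta_N)(N\ell_\delta)^{\alpha-\beta}\big\}^\omega,\qquad
\tau(0)\asymp N^{(1-\omega)\beta/2}\delta_N=N^{-(\alpha-\beta)\frac{4-\beta}{4-2\beta}} .
\end{equation}
The first formula is Eq.~(\ref{eq.tau}) with $\log N$ replaced by $\ell_\delta$. The replacement is harmless: if $\delta\le N^{\beta/4}\delta_N$ the second entry of the minimum is the smaller one in both versions, and otherwise $\ell_\delta\asymp\log N$.

Finally, we check that $\rho\asymp\tau$ when $\alpha<\beta+1/2$. In this case $\tau(0)\gtrsim N^{-3/4}$. If the minimum in Eq.~(\ref{eq.tau2}) equals $1$, then $\tau\gtrsim N^{-1/2}$. Otherwise $\tau(\delta)\gtrsim\delta$ and $\delta\lesssim N^{\beta-\alpha}$. Then $\sqrt{v(\delta)/N}$ is at most $\delta+1/N$ for $\alpha\ge1$, and it is $O(\delta_N)$ for $\alpha<1$.

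\section{Bias and fluctuations of $\hat D_{a,\ell}$}\label{appB}

Here $\beta<\alpha<2$, $a\in\{\alpha,\beta/2\}$, $n=M\ell$, and $m_i=(\lambda_i+\mu_i)/2$. In Appendices~\ref{appB}--\ref{appD}, $D=D_\alpha$.

\subsection{Estimating an exponential}

For $t\le1$ and $X\sim\text{Poisson}(\lambda)$ we have $\E f_t(X)=e^{-t\lambda}$. Let $t>1$. From $\E Z^{2k}=(2k-1)!!\ge k!$ we get
\begin{equation}\label{eq.bounded}
|f_t(k)|\le (R^2t)^k/k!\le e^{K\ell}.
\end{equation}
Expanding the cosine and using $\E\cos(\sqrt{2y}Z)=e^{-y}$ gives
\begin{equation}
\E f_t(X)=e^{-t\lambda}-e_t(\lambda),\qquad e_t(\lambda)=e^{-\lambda}E_R((t-1)\lambda),\qquad E_R(y)=\E\big[(1-\phi(Z/R))\cos(\sqrt{2y}Z)\big].
\end{equation}
We claim that $|E_R^{(j)}(y)|\lesssim R^{-6}(1+y)^{-3}$ for $j\le2$, $y\ge0$, and $R\ge1$. Each Schwartz seminorm of $(1-\phi(z/R))e^{-z^2/2}$ is $O(R^{-6})$, so the same holds for its Fourier transform. This proves the claim for $y\ge1$. For $y\le1$, the power series gives $|\partial_y^j\cos(\sqrt{2y}z)|\le z^{2j}\cosh(\sqrt2z)$, and we integrate this over $|z|\ge R/2$.

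Now $e^{-\lambda}\lesssim(1+\lambda)^{-3}$ and $(1+\lambda)(1+(t-1)\lambda)\ge1+t\lambda$. Therefore, with a constant independent of $K$,
\begin{equation}\label{eq.e2}
|e_t''(\lambda)|\lesssim K^{-3}(t/\ell)^3\,t^2(1+t\lambda)^{-3}\le K^{-3}t^2(1+\ell\lambda)^{-3}.
\end{equation}
We set $e_t=0$ for $t\le1$.

\subsection{Bias}

\begin{lemma}\label{lem.bias}
Let $W_\ell=\sum_i(p_i-q_i)^2(1+ns_i)^{\beta/2-2}$. If the constant $K$ is large enough, then for all $\ell\ge1$
\begin{equation}
n^{\beta/2-2}\,\E\hat D_{\beta/2,\ell}\asymp W_\ell\lesssim\min\{n^{\alpha-2}D,\ n^{\beta-2}\},\qquad
|\E\hat D_{\alpha,\ell}-D|\lesssim W_\ell^{\,\omega}.
\end{equation}
\end{lemma}

\proof
For $t\le1$ we have $\psi_t(j,k)=(1-t)^j+(1-t)^k-2(1-t/2)^{j+k}=O(t^2(j+k)^2)$. Together with Eq.~(\ref{eq.bounded}) and $\psi_t(0,0)=0$, this allows us to exchange sums, integrals, and expectations.

Thinning $X_i+Y_i$ by one half gives a Poisson($m_i$) variable. So $\E\psi_t(X_i,Y_i)$ is $\Delta$ applied to $u\mapsto e^{-tu}-e_t(u)$ at $(\lambda_i,\mu_i)$. A symbol with means $\lambda\le\mu$ thus contributes
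\begin{equation}
M^{-a}\int_\lambda^\mu\min(u-\lambda,\mu-u)\,g(u)\,du,\qquad g(u)=c_a\int_0^\ell\big[t^2e^{-tu}-e_t''(u)\big]\frac{dt}{t^{1+a}},
\end{equation}
to $\E\hat D_{a,\ell}$. Its contribution to $D_a$ is the same expression with $g(u)$ replaced by $\frac a2u^{a-2}=c_a\int_0^\infty t^{1-a}e^{-tu}dt$.

The first part of $g$ is $\asymp(u+1/\ell)^{a-2}$. By Eq.~(\ref{eq.e2}), the second part is $O(K^{-3}\ell^{2-a}(1+\ell u)^{-3})$. For large $K$ it follows that
\begin{equation}\label{eq.g}
g(u)\asymp(u+1/\ell)^{a-2},\qquad \big|g(u)-\tfrac a2u^{a-2}\big|\lesssim u^{a-2}(1+\ell u)^{-1-a}.
\end{equation}
The first relation and Eq.~(\ref{eq.kernel}) give $n^{\beta/2-2}\E\hat D_{\beta/2,\ell}\asymp W_\ell$. The bound $W_\ell\lesssim n^{\alpha-2}D$ follows from $(1+ns)^{\beta/2-2}\le(ns)^{\alpha-2}$. The bound $W_\ell\lesssim n^{\beta-2}$ follows from Eq.~(\ref{eq.sums}), splitting at $s_i=1/n$.

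The second relation in Eq.~(\ref{eq.g}) gives
\begin{equation}
|\E\hat D_{\alpha,\ell}-D|\lesssim\sum_i(p_i-q_i)^2s_i^{-2}\min(s_i,1/n)^\alpha .
\end{equation}
This is immediate for symbols with $\lambda\ge\mu/2$. For the others, $(p_i-q_i)^2\asymp s_i^2$, and we use $\int_0^\mu u^{\alpha-1}(1+\ell u)^{-1-\alpha}du\lesssim\min(\mu,1/\ell)^\alpha$.

Let $0<x\le1/n$. The terms with $s_i\le x$ sum to $O(x^{\alpha-\beta})$. Each other term is $\lesssim x^{\alpha-2}(p_i-q_i)^2(1+ns_i)^{\beta/2-2}$. So the bias is $\lesssim x^{\alpha-\beta}+x^{\alpha-2}W_\ell$. If $W_\ell=0$ the bias vanishes. Otherwise take $x=cW_\ell^{1/(2-\beta)}$, which is at most $1/n$ for a small constant $c$.
\qed

\subsection{Fluctuations}

\begin{lemma}\label{lem.var}
We have $\V[\hat D_{a,\ell}-\hat D_{a,1}]\lesssim e^{2K\ell}N^{\beta-2a}$, $\V[\hat D_{\beta/2,1}]\lesssim1$, and $\V[\hat D_{\alpha,1}]\lesssim\sigma(D)^2$.
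\end{lemma}

\proof
The difference $\hat D_{a,\ell}-\hat D_{a,1}$ is a sum of independent terms. Each is $O(e^{K\ell}N^{-a})$ and vanishes unless its symbol is seen. Since $\sum_i\min(1,m_i)\lesssim N^\beta$, the first bound follows.

Let $\Psi=\int_0^1\psi_t\,t^{-1-a}dt$, and drop the index $i$. The Poincar\'e inequality for independent Poisson variables~\cite{last} states that
\begin{equation}
\V[\Psi(X,Y)]\le\lambda\,\E(\nabla_1\Psi)^2+\mu\,\E(\nabla_2\Psi)^2 ,
\end{equation}
where $\nabla_1$ and $\nabla_2$ are the forward differences. Here $\nabla_1\psi_t=t[(1-t/2)^{X+Y}-(1-t)^X]$. The two powers have means $e^{-tm}$ and $e^{-t\lambda}$, and variances at most $t^2me^{-tm}$ and $t^2\lambda e^{-t\lambda}$. By Minkowski's inequality and $\int_0^1t^{1-a}e^{-tu}dt\asymp(1+u)^{a-2}$,
\begin{equation}
\big[\E(\nabla_1\Psi)^2\big]^{1/2}\lesssim I+\sqrt\lambda\,(1+\lambda)^{a-2}+\sqrt m\,(1+m)^{a-2},\qquad I=\Big|\int_\lambda^m(1+u)^{a-2}du\Big| .
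\end{equation}
If $m\le1$, this gives $\lambda\,\E(\nabla_1\Psi)^2\lesssim m$. If $m>1$, the last two terms contribute $O(1+m^{2a-2})$, and we claim that $\lambda I^2\lesssim1+m^{a-1}d_a(\lambda,\mu)$.

For $\lambda\ge m/2$, the claim follows from $I\lesssim|\lambda-\mu|m^{a-2}$. For $\lambda<m/2$ we have $d_a\asymp m^a$. If $a>1/2$, then $\sqrt\lambda I\le\int_0^m(1+u)^{a-3/2}du\lesssim m^{a-1/2}$. If $a\le1/2$, then $\sqrt\lambda I\lesssim\sqrt\lambda(1+\lambda)^{a-1}\le1$. This proves the claim.

The same bounds hold for $\nabla_2$. Summing over the symbols, we obtain
\begin{equation}
\V[\hat D_{a,1}]\lesssim N^{\beta-2a}+N^{-2}\sum_{s_i>1/N}s_i^{2a-2}+N^{-1}\sum_{s_i>1/N}s_i^{a-1}d_a(p_i,q_i).
\end{equation}
We now use Eq.~(\ref{eq.sums}) and $d_a\lesssim s_i^a$. For $a=\beta/2$ all three terms are $O(1)$. For $a=\alpha$ the first two are $O(\delta_N^2\log N+N^{-2})$. The third is $O(D/N)$ if $\alpha\ge1$, and $O(\delta_N^2\log N)$ if $\alpha\le(1+\beta)/2$. In the remaining case we split the sum at $x=D^{1/(\alpha-\beta)}$ and bound it by a constant times $x^{\alpha-1}D+x^{2\alpha-1-\beta}=2v(D)$. Finally, $\delta_N^2\log N\lesssim\tau(0)^2$ by Eq.~(\ref{eq.tau2}).
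\qed

\section{Proof of Theorem~\ref{thm}(i)}\label{appC}

Let $\alpha<2$. Apply Chebyshev's inequality to the variables in Lemma~\ref{lem.var}, allowing failure probabilities proportional to $e^{-2\ell}$. With probability at least $1-\eta/2$, simultaneously for all $\ell\ge1$,
\begin{equation}
|\hat D_{\beta/2,\ell}-\E\hat D_{\beta/2,\ell}|\lesssim e^{K'\ell},\qquad
|\hat D_{\alpha,\ell}-\E\hat D_{\alpha,\ell}|\lesssim e^{K'\ell}\delta_N+\sigma(D).
\end{equation}
We work on this event. Lemma~\ref{lem.bias} gives $\hat W_\ell\asymp W_\ell+n^{\beta/2-2}e^{K'\ell}$, and hence $|\hat D_{\alpha,\ell}-D|\lesssim\hat r_\ell+\sigma(D)$ for every $\ell$.

To bound $\hat r$, put $y=1+D/\delta_N\lesssim N^2$ and consider $\ell=1+\lfloor c\log y\rfloor$ with $cK'=(1-\omega)\beta/4$. Then $\ell\asymp\ell_D$ and $e^{K'\ell}\lesssim\min\{y,N^{(1-\omega)\beta/2}\}$. Consequently
\begin{equation}
e^{K'\ell}\delta_N\lesssim\tau(0),\qquad \hat W_\ell\lesssim\min\{(D+\delta_N)n^{\alpha-2},\ n^{\beta-2}\}.
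\end{equation}
By Eq.~(\ref{eq.tau2}), $\hat r_\ell\lesssim\tau(D)$. We have shown that
\begin{equation}\label{eq.almost}
|\hat D-D|\lesssim\hat r+\sigma(D),\qquad \hat r\lesssim\tau(D).
\end{equation}

For $\alpha\ge2$, let $\hat D$ be the plug-in estimator and put $\hat r=0$. The function $d_\alpha$ has bounded second derivatives on $[0,1]^2$. So the remainder of the first-order expansion of $\hat D$ has expected absolute value $O(1/N)$. Moreover, $x(\partial_1d_\alpha)^2\lesssim(x-y)^2(x+y)^{2\alpha-3}\lesssim d_\alpha(x,y)$, so the linear term has variance $O(D/N)$. Markov's inequality gives Eq.~(\ref{eq.almost}) again.

It remains to replace $\sigma(D)$ by $\sigma(\hat D)$. Let $w=|\hat D-D|$. Since $\sqrt v$ is subadditive, Young's inequality gives, for any fixed $\epsilon>0$,
\begin{equation}
|\sigma(\hat D)-\sigma(D)|\le\sqrt{v(w)/N}\le\epsilon w+C_\epsilon\,\sigma(0).
\end{equation}
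For $(1+\beta)/2<\alpha<1$, we used here that $N^{-(\alpha-\beta)/(1-\beta)}\lesssim\tau(0)$. Taking $\epsilon$ small in Eq.~(\ref{eq.almost}) yields $w\lesssim\hat r+\sigma(\hat D)\lesssim\rho(D)$, which is part (i).

\section{Lower bounds}\label{appD}

We construct two random pairs $(\pp,\qq^\pm)$ with constant divergences $D^\pm$ such that the two laws of the data have total variation distance below $1/2$. If $D^-=\delta$, then $\varepsilon_N(\delta)\ge D^+-D^-$.

It suffices to achieve $D^-\le\delta$, provided that $p_r=q_r^\pm=z_r$ for all ranks $r\equiv2\pmod3$. Indeed, exchanging ranks $6i+2$ and $6i+5$ in both $\qq^\pm$ adds the same amount $\pi_i\asymp i^{-2-\gamma\alpha}$ to both divergences, and it does not affect the distance between the laws. For $i\ge i_0$ we have $\pi_i\le\sum_{j>i}\pi_j$. So the greedy algorithm writes every number in $[0,\sum_{i\ge i_0}\pi_i]$ as a subsum, and we can raise $D^-$ to exactly $\delta\le\delta_0$.

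Subsections 1--3 prove $\varepsilon_N\gtrsim\tau$ for $\alpha<2$, using only permutations of $\zz$. They combine moment matching~\cite{wu,jiao,canonne} with Poisson approximation of the fingerprint~\cite{pvaliant}. The new difficulty is that both rank-frequency laws have to remain exactly $\zz$.

\subsection{Invisible exchanges of ranks}

We give the observer Poisson($2N$) tokens from each source. These contain $N$ tokens each with probability $1-o(1)$. Rank $r$ then has mean count $x_r=2Nz_r$.

Let $P_u(k)=e^{-u}u^k/k!$. For an integer $j\ge1$, let $\|f\|_j^2=\sum_k|f(k)|^2/P_j(k)$, and use the weight $P_j\otimes P_j$ for functions of two variables. For complex $u$,
\begin{equation}\label{eq.normP}
\|P_u\|_j^2=\exp(|u-j|^2/j),
\end{equation}
and $u\mapsto P_u$ is an entire function with values in the corresponding Hilbert space.

Consider a finite family of disjoint pairs of ranks, all divisible by $3$, in which each pair carries a sign $\pm$. We identify a pair with its two mean counts $u<u'$. Let $\pp=\zz$, and obtain $\qq^+$ (or $\qq^-$) from $\zz$ by exchanging the probabilities within each pair of sign $+$ (or $-$).

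\begin{lemma}\label{lem.invisible}
There is a constant $c_1>0$ with the following property. Suppose that all $u'\le J$ for an integer $1\le J\le(\beta/8)\log N$, and that
\begin{equation}\label{eq.conditions}
\sum_{\rm pairs}u'^2e^{6u'}\le c_1N^\beta,\qquad
\Big\|\sum_{\rm pairs}\pm(P_u-P_{u'})^{\otimes2}\Big\|_J\le c_1e^{-2J}N^{\beta/2}.
\end{equation}
Then, after a suitable random relabeling of the symbols, the laws of the data under $(\pp,\qq^+)$ and $(\pp,\qq^-)$ have total variation distance at most $1/4$.
\end{lemma}

\proof
Call the ranks $r\equiv1\pmod3$ with $1\le x_r<J+1$ the reservoir. Relabel the reservoir and the paired ranks by one uniformly random permutation, the same for both sources. The remaining counts are independent of these and have the same law under both hypotheses. So it suffices to compare the laws of the fingerprint $\Phi$, where $\Phi_k$ is the number of relabeled symbols whose pair of counts is $k\in\mathbb{N}_0^2\setminus\{0\}$.

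\emph{Step 1: the reservoir supplies Poisson noise.} For $1\le j\le J$, there are $\asymp N^\beta j^{-1-\beta}$ reservoir ranks with $x_r\in[j,j+1)$. Each satisfies
\begin{equation}
P_{x_r}^{\otimes2}\ge e^{-2j-2}\big[(1-\eta_j)P_0^{\otimes2}+\eta_jP_j^{\otimes2}\big],\qquad \eta_j=2^{-j}/20 .
\end{equation}
We may therefore mark these ranks independently with probability $e^{-2j-2}$, draw the counts of the marked ranks from the bracket, and draw the others from the residual law. By Chebyshev's inequality, with probability $1-o(1)$ each number $M_j$ of marked ranks is at least half its mean. We condition on such marks and on the counts of the unmarked ranks.

The total variation distance between Binomial$(M_j,\eta_j)$ and Poisson$(M_j\eta_j)$ is at most $\eta_j$~\cite{barbour}. At a cost of $1/20$ under each hypothesis, the marked ranks can thus be replaced by independent Poisson variables in the cells $k\ne0$, with means $\Lambda=\sum_jM_j\eta_jP_j^{\otimes2}$. Since $M_j\eta_j\gtrsim N^\beta e^{-4j}$, every function $F$ satisfies
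\begin{equation}\label{eq.Lambda}
\sum_{k\ne0}F(k)^2/\Lambda_k\lesssim N^{-\beta}e^{4j}\|F\|_j^2\qquad(1\le j\le J).
\end{equation}

\emph{Step 2: the paired symbols become Poisson.} Take one symbol whose counts have law $Q$, and let $\kappa=\sum_{k\ne0}Q_k^2/\Lambda_k$. Adding this symbol to the noise changes its law by the likelihood ratio $L_1=1+\sum_{k\ne0}(\Phi_k-\Lambda_k)Q_k/\Lambda_k$. Adding instead independent Poisson($Q_k$) variables gives a ratio $L_2$. Under the law of the noise, $\E L_1^2=\E L_1L_2=1+\kappa$ and $\E L_2^2=e^\kappa$. So $\E(L_1-L_2)^2=e^\kappa-1-\kappa$, and the total variation distance between the two options is at most $\kappa$.

For a symbol in the pair $(u,u')$ we have $\kappa\lesssim N^{-\beta}u'^2e^{6u'}$. If $u'>1$, this follows from Eqs.~(\ref{eq.normP}) and~(\ref{eq.Lambda}) with $j=\lceil u'\rceil$. If $u'\le1$, take $j=1$ and $F=Q-P_0^{\otimes2}$, whose norm is $O(u')$. Further independent summands cannot increase total variation, so we may replace the paired symbols one at a time. The total cost is $O(c_1)$.

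\emph{Step 3: comparison.} Both fingerprints now consist of independent Poisson variables with means at least $\Lambda$. Up to an overall sign, the means differ by the sum $F$ inside the norm in Eq.~(\ref{eq.conditions}). The $\chi^2$ divergence is therefore at most $\exp(\sum_{k\ne0}F(k)^2/\Lambda_k)-1=O(c_1^2)$. Altogether, the distance is at most $1/10+o(1)+O(c_1)$.
\qed

\subsection{Extrapolation weights}

Let $J\ge1$ and $L\ge\max(J,2)$ be integers. Put $B=J/2$ and $u_*=B/L^2$, and take the Chebyshev nodes $u_a=B\sin^2[(2a-1)\pi/(4L)]$ for $1\le a\le L$. They satisfy $u_a\asymp a^2u_*$, $u_*/4\le u_1\le u_*$, and $u_{a+1}-u_a\ge2u_*$.

\begin{lemma}\label{lem.weights}
Let $h=\theta u_*$ with $0<\theta\le1/8$. There are real weights $w_a$ with $\sum_aw_a=0$ and $|w_a|\lesssim\theta a^{-6}e^{-6u_a}$ such that every entire function $F$ with values in a Hilbert space satisfies
\begin{equation}
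\Big\|F(h)-F(0)-\sum_aw_aF(u_a)\Big\|\lesssim\theta\,e^{27J-L}\max_{|\xi|\le9B}\|F(\xi)\| .
\end{equation}
\end{lemma}

\proof
Let $\mathrm{sinc}\,y=(\sin y)/y$ and $G(\xi)=e^{-6\xi}\,\mathrm{sinc}^6\big(\sqrt{\xi/u_*}/60\big)$. This function is entire and $G(0)=1$. Moreover, $|G|\gtrsim1$ on the disc $|\xi|\le u_*$, $|G(u_a)|\lesssim a^{-6}e^{-6u_a}$, and $|G|\le e^{27J+0.3L}$ on the circle $|\xi|=9B$.

In terms of the Chebyshev polynomials $T_k$, the Lagrange basis of the nodes is
\begin{equation}
l_a(x)=\frac1L\Big[1+2\sum_{k=1}^{L-1}T_k(1-2u_a/B)\,T_k(1-2x/B)\Big].
\end{equation}
It is uniformly bounded on the disc, because $|T_k(1-2x/B)|\le\cosh(2k\sqrt{|x|/B})$.

Apply Hermite's remainder formula to $GF$ on the circle. For $x$ in the disc and $\xi$ on the circle we have $\prod_a|x-u_a|/|\xi-u_a|\le4^{-L}$. Since $e^{0.3}/4<e^{-1}$,
\begin{equation}
\Big\|F(x)-\sum_a\frac{l_a(x)G(u_a)}{G(x)}F(u_a)\Big\|\lesssim e^{27J-L}\max_{|\xi|\le9B}\|F(\xi)\| .
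\end{equation}
For an analytic function on the disc, Schwarz's lemma bounds the increment from $0$ to $h$ by $2\theta$ times the supremum. Apply this to the remainder above and to $l_a/G$. It shows that the weights $w'_a=G(u_a)[l_a(h)/G(h)-l_a(0)]$ have all the required properties except the zero sum.

Finally, subtract $\sum_aw_a'=O(\theta)$ from $w_1'$. This amounts to applying the estimate to $F-F(u_1)$, so the bounds are preserved.
\qed

\subsection{The tail term}

\paragraph*{Ideal pairs.} Let $k=c_2(N/h)^\beta$ with a small constant $c_2$. We use the nodes $0,h,u_1,\ldots,u_L$, and we attach to the node $u$ the window $[u+h,u+2h)$. These windows are disjoint and lie in $(0,J]$.

There is one \emph{low} type of pair, with nodes $\{0,h\}$ and weight $1$. There are also \emph{high} types, with nodes $\{u_a,u_b\}$, $a<b$, and weight $w_aw_b$. A type with nodes $\{u,u'\}$ and weight $w$ receives $k'=\lfloor k|w|\rfloor$ pairs, all with the sign of $w$. Their ideal means are $(u+t_i,u'+t_i)$, where $t_i=h+(i-1)h/(2k')$ for $1\le i\le k'$.

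\paragraph*{Rounding to Zipf's law.} Assume $J\le(\beta/8)\log N$. In the window of $u$, every half-open interval of length $g=CN^{-\beta}(u+h)^{1+\beta}$ contains some $x_r$ with $3\mid r$. The window holds at most $h/(2g)$ ideal points if $c_2$ is small. For the nodes $0$ and $h$ this is clear. For $u_a$, the number of points is $\lesssim k\theta^2a^{-6}$, whereas $h/g\asymp(N/h)^\beta\theta^{1+\beta}a^{-2-2\beta}$.

Order the ideal points of the window as $y_1\le y_2\le\cdots$, and put $y_i'=\max_{j\le i}[y_j+(i-j)g]$. The intervals $[y_i',y_i'+g)$ are disjoint, and we move $y_i$ to some $x_r$ with $3\mid r$ in the $i$-th one. The displacement is nonnegative and less than $ig\le h/2$, so the point stays in its window. At most $L$ types meet the window, so $i-j+1\le(y_i-y_j)/g+L$. Hence the displacement is also at most $Lg$, and the displacements in one window sum to at most $Lh$.

\paragraph*{The two conditions.} The decay of the weights gives
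\begin{equation}
\sum_{\rm pairs}u'^2e^{6u'}\lesssim kh^2+k\theta^2\sum_{a<b}a^{-6}b^{-6}(b^2u_*)^2\lesssim kh^2\le c_2N^\beta .
\end{equation}
So the first condition in Eq.~(\ref{eq.conditions}) holds for small $c_2$.

For the second, let $U_t=P_{t+h}-P_t$ and $\tilde U_t=\sum_aw_aP_{t+u_a}$. Because $\sum_aw_a=0$,
\begin{equation}
U_t^{\otimes2}+\sum_{a<b}w_aw_b(P_{t+u_a}-P_{t+u_b})^{\otimes2}=U_t^{\otimes2}-\tilde U_t^{\otimes2}.
\end{equation}
By Eq.~(\ref{eq.normP}) and Cauchy's estimate, $P_u$ and its derivative have $\|\cdot\|_J$-norm at most $e^{CJ}$ on $[0,J]$. The sum in Eq.~(\ref{eq.conditions}) therefore equals $k$ times the average of $U_t^{\otimes2}-\tilde U_t^{\otimes2}$ over $t\in[h,3h/2]$, up to an error of norm $O(L^2e^{CJ})$. This error covers the floors and Riemann sums for at most $L^2$ types, and the displacements in $L+2$ windows.

We have $\|U_t\|_J\lesssim\theta e^{CJ}$. Lemma~\ref{lem.weights}, applied to $F(\xi)=P_{t+\xi}$, gives $\|U_t-\tilde U_t\|_J\lesssim\theta e^{CJ-L}$. So, for an absolute constant $C_1\ge1$,
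\begin{equation}\label{eq.match}
e^{2J}\Big\|\sum_{\rm pairs}\pm(P_u-P_{u'})^{\otimes2}\Big\|_J\lesssim e^{C_1J}\big(k\theta^2e^{-L}+L^2\big).
\end{equation}

\paragraph*{The divergences.} The two means of a low pair are of order $h$ and differ by at least $h/2$. So the low pairs contribute $\asymp k(h/N)^\alpha\asymp(h/N)^{\alpha-\beta}$ to $D^+$, and nothing to $D^-$. All high pairs together contribute
\begin{equation}
\lesssim k\theta^2\sum_{a<b}a^{-6}b^{-6}(b^2u_*/N)^\alpha\lesssim\theta^{2-\alpha}(h/N)^{\alpha-\beta}.
\end{equation}
For $\theta$ below a small constant we conclude that
\begin{equation}\label{eq.gap}
D^+-D^-\gtrsim(\theta u_*/N)^{\alpha-\beta},\qquad D^-\lesssim\theta^{2-\beta}(u_*/N)^{\alpha-\beta}.
\end{equation}

\paragraph*{Choice of parameters.} Let $\delta_N\le\delta\le\delta_0\le1$ and $\ell=\ell_\delta$, so that $\ell\le3\log N$. Take
\begin{equation}
J=\lceil c\ell\rceil,\qquad L=\lceil3\ell\rceil,\qquad \theta=\theta_0\min\{1,\delta(N\ell)^{\alpha-\beta}\}^{1/(2-\beta)},
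\end{equation}
where $c=\beta/(30C_1)$ and $\theta_0$ is a small constant chosen last. Then $J\le(\beta/8)\log N$, $u_*\asymp1/\ell$, $e^{C_1J}\lesssim e^\ell$, and $e^{C_1J}L^2=o(N^{\beta/2})$. Moreover,
\begin{equation}
k\theta^2\lesssim\theta_0^{2-\beta}\,\delta(N\ell)^\alpha\le\theta_0^{2-\beta}N^{\beta/2}\ell^2e^{\ell}.
\end{equation}
The right side of Eq.~(\ref{eq.match}) is thus $O(\theta_0^{2-\beta}N^{\beta/2})+o(N^{\beta/2})$, and Lemma~\ref{lem.invisible} applies for small $\theta_0$. Equations~(\ref{eq.gap}) and~(\ref{eq.tau2}) give $D^-\le\delta$ and $D^+-D^-\gtrsim\tau(\delta)$.

If $\delta<\delta_N$, we use only the low pairs, with $J=1$ and $h=\theta_0N^{-\beta/(4-2\beta)}$. Both left sides in Eq.~(\ref{eq.conditions}) are then $\lesssim kh^2\le\theta_0^{2-\beta}N^{\beta/2}$. We have $D^-=0$ and $D^+\asymp(h/N)^{\alpha-\beta}\asymp\tau(\delta)$. This proves $\varepsilon_N(\delta)\gtrsim\tau(\delta)$ for every $A\ge1$.

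\subsection{The remaining terms}

Let $A>1$ and $\alpha>\beta$, and return to samples of size $N$. For an integer $R\ge1$, let $\chi_r=1$ on the ranks $\{3i:2R<i\le3R\}$. On $\{3i:R<i\le2R\}$, let $\chi_r$ be the constant in $[-1,0)$ that makes $\sum_rz_r\chi_r=0$. Elsewhere let $\chi_r=0$.

For $0\le u\le1-1/A$, the distribution $q_r^{(u)}=z_r(1+u\chi_r)$ belongs to $\ZA$. Differentiating $d_\alpha$ gives
\begin{equation}\label{eq.slope}
\partial_uD_\alpha(\zz,\qq^{(u)})\asymp uR^{1-\gamma\alpha}.
\end{equation}
The $\chi^2$ divergence between $\qq^{(u+s)}$ and $\qq^{(u)}$ is $O(s^2R^{1-\gamma})$. So for $s=c(NR^{1-\gamma})^{-1/2}$, with $c$ a small constant, the two laws of the data have total variation distance at most $1/4$. The divergences from $\zz$ differ by $\asymp(u+s)sR^{1-\gamma\alpha}$.

The choice $R=1$, $u=c\sqrt\delta$ gives $D^-\le\delta$ and $\varepsilon_N(\delta)\gtrsim\sqrt{\delta/N}+1/N$. This completes part (ii) unless $(1+\beta)/2<\alpha<1$.

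In that case, let $x=\delta^{1/(\alpha-\beta)}$. If $x\le1/N$, then $\sqrt{v(\delta)/N}\le\delta_N\lesssim\tau(\delta)$, and there is nothing to prove. If $x>1/N$, take $R=\lceil x^{-\beta}\rceil$ and $u=c$. Then $s\lesssim c$ and $D^-\le\delta$, and the gap is $\gtrsim\delta(Nx^{1-\beta})^{-1/2}=\sqrt{v(\delta)/N}$.

\section{The normalized divergence}\label{appE}

We have $D_\alpha^{\max}(\pp,\qq)=D_\alpha(\pp,\qq^\dagger)$, where $\qq^\dagger$ is a copy of $\qq$ on a disjoint alphabet. Applying part (i) to the relabeled second sample estimates $D_\alpha^{\max}\asymp1$ to within $O(\rho(1))$. We clip this estimate $\hat D^{\max}$ to the known range of $D_\alpha^{\max}$. On the event where both estimates succeed,
\begin{equation}
|\hat D/\hat D^{\max}-\tilde D_\alpha|\lesssim\hat e+\hat D\rho(1)\lesssim\rho(D_\alpha)\asymp\rho(\tilde D_\alpha),
\end{equation}
because $\rho(\delta)/\delta$ is nonincreasing. A constant multiple of the middle expression is the required error bar.

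For the lower bounds, note that exchanges of ranks leave $D_\alpha^{\max}$ unchanged. So the adjustment of $D^-$ at the start of Appendix~\ref{appD} still works, and the tail construction applies with $\delta D_\alpha^{\max}$ in place of $\delta$.

In the last construction, take $c$ small enough that $\tilde D^-\le\delta$ before the adjustment. We have $|\partial_uD_\alpha^{\max}|\lesssim R^{1-\gamma\alpha}$. The change of the denominator therefore alters the gap in $\tilde D_\alpha$ by $O(\delta sR^{1-\gamma\alpha})$. Since $u\gtrsim\sqrt\delta$, this is negligible compared with $(u+s)sR^{1-\gamma\alpha}$ when $\delta_0$ is small. The proof of Theorem~\ref{thm} is complete.

\end{document}
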